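# A Short Proof of the Gaussian Approximation for Nonparametric Classification Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Sasaki, and Wan (2025) estimate an optimal binary policy by minimizing a strictly convex surrogate risk over a sieve. Their main theorem gives a uniform convergence rate and a Gaussian coupling for this estimator. We prove it from convexity along a ray, one moment inequality, and Lindeberg's replacement argument. The proof needs no entropy integrals, matrix concentration, or Yurinskii inequality. For standard bases it also relaxes the restriction on the sieve dimension $k$ from $k^5/n\to0$ to $k^3/n\to0$, up to logarithms. The printed statement needs correction, because one hypothesis is inconsistent and the rate claim omits two conditions. Counterexamples show that neither condition can be dropped. Root-$n$ normality of the estimated optimal policy value follows by a short further argument.

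## 1 Introduction

Maximum score estimation (Manski, 1975), utility-based prediction (Elliott and Lieli, 2013), and treatment choice (Kitagawa and Tetenov, 2018) all minimize a weighted misclassification risk. This risk depends on a policy function only through its sign, which obstructs both identification and Gaussian limit theory.

Liu, Liu, Sasaki, and Wan (2025), henceforth LLSW, single out one optimal policy function with a strictly convex surrogate loss and estimate it by a cross-fitted sieve method. Their Theorem 5.1 gives a uniform rate and a Gaussian coupling for the estimator. All their inference results build on it, so we take it as the main theorem.

This paper gives a short proof of that theorem. The key observation is that crude Euclidean bounds are accurate enough. Let $\xi_k$ be the largest norm of the basis vector. Bounding the Hessian error in Frobenius norm leaves a linearization error of order $k\xi_k/\sqrt n$. Lindeberg's argument couples the score to a Gaussian vector with the same error, up to a logarithm. The uniform rate can then be read off the Gaussian vector, so no preliminary rate theorem is required. Table 1 compares the two proofs.

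| Step | LLSW | This paper |
|---|---|---|
| Localizing the estimator | Bracketing entropy, a sieve rate theorem (Chen, 2007), Hölder interpolation (Chen and Shen, 1998) | Monotonicity of one directional derivative |
| Score, Hessian, and variance | A maximal inequality (Chernozhukov, Chetverikov, and Kato, 2014), Rudelson's matrix law of large numbers | Lemma A.1, proved in one display |
| Coupling | Yurinskii's inequality, cited | Lemma A.2, proved here |

*Table 1: Ingredients of the two proofs of Theorem 5.1.*

The individual devices are known. Localization by convexity is the method of Hjort and Pollard (1993), and Lemma A.1 is a vector form of the inequality of von Bahr and Esseen (1965). Wasserstein bounds like Lemma A.2 were obtained through Stein's method by Gallouët, Mijoule, and Swan (2018) and Raič (2018). Our proof of it follows Lindeberg (1922) and lets the Gaussian summands already substituted do the smoothing, as in Bergström (1944) and Bolthausen (1982).

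The closest statistical results are those of Belloni, Chernozhukov, Chetverikov, and Kato (2015) for series least squares and Cattaneo, Feng, and Shigida (2024) for M-estimation with local bases. The latter also reach $k^3/n\to0$ up to logarithms, by a Yurinskii-type coupling. Luo and Zhou (2026) study sieve M-regression for time series, and Cattaneo, Masini, and Underwood (2026) extend and survey coupling inequalities. We know of no proof of the LLSW theorem other than the original.

Section 2 fixes notation, and Section 3 explains the corrections to the printed statement. Sections 4, 5, and 6 treat identification, the main theorem, and the policy value, with theorems numbered as in LLSW. Section 7 concludes, and the appendix contains the proofs.

## 2 Setup and Examples

Let $(Z_i,X_i)$, $i=1,\dots,n$, be i.i.d. copies of $(Z,X)$, with $X$ supported on $\mathcal X$. The weights $\psi^\pm(Z,\eta)\ge0$ depend on a nuisance parameter and are integrable at its true value $\eta_0$. The risk of $g:\mathcal X\to\mathbb R$ is
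$$L(g)=\mathbb E\big[\psi^+(Z,\eta_0)\mathbf 1\{g(X)\ge0\}+\psi^-(Z,\eta_0)\mathbf 1\{g(X)<0\}\big].$$
In maximum score estimation, $\psi^+=1-Y$ and $\psi^-=Y$ for a binary outcome $Y$. In utility maximization the weights are known functions of the data. In treatment choice they involve the propensity score and the outcome regressions, which make up $\eta$.

For a loss $\phi:\mathbb R\to\mathbb R$, the surrogate risk is $L^*(g)=\mathbb E[\Psi(\eta_0,g)]$, where $\Psi$ and its derivatives are
$$\begin{aligned}
\Psi(\eta,g)&=\psi^+(Z,\eta)\,\phi(-g(X))+\psi^-(Z,\eta)\,\phi(g(X)),\\
\Psi_1(\eta,g)&=-\psi^+(Z,\eta)\,\phi'(-g(X))+\psi^-(Z,\eta)\,\phi'(g(X)),\\
\Psi_2(\eta,g)&=\psi^+(Z,\eta)\,\phi''(-g(X))+\psi^-(Z,\eta)\,\phi''(g(X)).
\end{aligned}$$
Let $g_*$ minimize $L^*$ over all measurable functions, with $L^*(g_*)$ finite.

**The sieve.** Let $p(x)\ne0$ be the vector of the first $k=k_n\ge2$ basis functions, and let $\mathcal G_k$ be their span. We write $p$ for $p(X)$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. Put $\xi_k=\sup_x\|p(x)\|$. Let $g_k=p(\cdot)^\top\beta$ be the $L_2$ projection of $g_*$ on $\mathcal G_k$, and let $r_g=g_*-g_k$ satisfy $\|r_g\|_\infty\le B_k$.

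**The estimator.** Split the sample into a fixed number $m$ of folds, of sizes $n_\ell\asymp n$. Write $\mathbb E_{n,\ell}$ for the mean over fold $\ell$ and $\mathbb E_n$ for the full-sample mean. With $\hat\eta_\ell$ computed outside fold $\ell$, set
$$\hat\beta_\ell\in\arg\min_{b\in\mathbb R^k}\mathbb E_{n,\ell}\big[\Psi(\hat\eta_\ell,p(\cdot)^\top b)\big],\qquad \hat g_\ell=p(\cdot)^\top\hat\beta_\ell,\qquad \hat g=\frac1m\sum_{\ell=1}^m\hat g_\ell .$$

**The variance.** Define
$$s=\Psi_1(\eta_0,g_*)\,p,\qquad h=\Psi_2(\eta_0,g_*)\,pp^\top,\qquad \Sigma=\mathbb E[ss^\top],\qquad Q=\mathbb E[h].$$
With a full-sample estimator $\hat\eta$, let $\hat\Sigma=\mathbb E_n[\Psi_1(\hat\eta,\hat g)^2pp^\top]$ and $\hat Q=\mathbb E_n[\Psi_2(\hat\eta,\hat g)pp^\top]$. Finally, put $\sigma(x)=\Sigma^{1/2}Q^{-1}p(x)$ and $\hat\sigma(x)=\hat\Sigma^{1/2}\hat Q^{-1}p(x)$.

## 3 Issues

Theorem 5.1 of LLSW asserts the rate
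$$\|\hat g-g_*\|_\infty=O_p\big(\xi_k\sqrt{\log k/n}+B_k\big).\tag{3.1}$$
It also asserts that, for a standard Gaussian vector $N$ in $\mathbb R^k$,
$$\frac{\sqrt n\,(\hat g(x)-g_*(x))}{\|\hat\sigma(x)\|}=_d\frac{\sigma(x)^\top N}{\|\sigma(x)\|}+o_p(1/\log k)\quad\text{uniformly in }x,\tag{3.2}$$
under the two further conditions
$$\sup_x\sqrt n\,|r_g(x)|/\|\sigma(x)\|=o(1/\log k),\tag{3.3}$$
$$k^4\xi_k^2(\log k)^6(\log n)^2/n\to0.\tag{3.4}$$
Numbers in square brackets below refer to displays in LLSW.

### 3.1 An Inconsistent Hypothesis

Assumption 5.2 of LLSW imposes bounds over a shrinking set $\mathcal S_n$ that contains the estimator. We take this set to be convex and to contain each $\hat g_\ell$. That is the reading their proof requires, since it writes $\hat g$ for $\hat g_\ell$ and evaluates the Hessian between $g_k$ and $\hat g_\ell$.

Condition [5.2] demands, for all $g\in\mathcal S_n$,
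$$\big\|\mathbb E_{n,\ell}[\Psi_1(\hat\eta_\ell,g)p-s]\big\|=o_p\big(1/(\sqrt n\log k)\big).$$
At $g=\hat g_\ell$, the first-order condition turns this into $\|\mathbb E_{n,\ell}[s]\|=o_p(n^{-1/2})$. This contradicts the central limit theorem for the first coordinate of $s$, whose variance is assumed positive.

Taken literally, the printed theorem is therefore true but vacuous. To prove a statement with content, we assume [5.2] only at $g=g_k$, which is where LLSW's proof of the theorem uses it.

### 3.2 Two Implicit Normalizations

LLSW use the bound $\mathbb E\|p\|^3\lesssim k\xi_k$. It rests on the usual normalization $\mathbb E\|p\|^2\lesssim k$, which we list explicitly.

The factor $\sqrt n$ in (3.2) presupposes folds of equal size. In general $n$ must be replaced by
$$\bar n=m^2\Big/\sum_\ell n_\ell^{-1}\asymp n.$$
If the fold sizes differ by at most one, then $\bar n/n=1+O(n^{-2})$ and the replacement is immaterial.

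### 3.3 Two Conditions Missing from the Rate

Call the basis *regular* if $\{p(x)/\|p(x)\|:x\in\mathcal X\}$ can be covered by $k^{O(1)}$ balls of radius $k^{-1/2}$. Haar bases are regular. So is any basis on a bounded subset of $\mathbb R^d$ for which $p(x)/\|p(x)\|$ has Lipschitz constant $k^{O(1)}$.

Belloni et al. (2015) impose this Lipschitz condition, together with a growth condition tied to the number of moments. LLSW state (3.1) without either, and they regard their Assumption 5.2 as automatic when there is no nuisance parameter. Both omissions matter.

**Proposition 1:** *There are models without a nuisance parameter that satisfy LLSW's identification conditions and their Assumptions 5.1, 5.3, and 5.4, but violate (3.1). One can arrange $\xi_k^2=k$ together with either of the following.*

*(i) Conditions (3.3) and (3.4) hold.*

*(ii) The basis is regular and $k\asymp n^a$, for any given $a\in(1/3,1)$.*

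We prove (3.1) for regular bases when $k^2\xi_k^2(\log n)^2\lesssim n$. For $\xi_k^2\asymp k$ this covers every $a<1/3$, so the exponent is sharp. The coupling (3.2) needs no regularity.

## 4 Representative Identification

Put $C_\pm(x)=\mathbb E[\psi^\pm(Z,\eta_0)\mid X=x]$ and $U=C_--C_+$.

**Theorem 4.1 (Identification):** *Let $U(X)\neq0$ almost surely. Let $\phi$ be convex and differentiable at zero, with $\phi'(0)<0$.*

*(i) Every minimizer $g_*$ of $L^*$ satisfies $U(X)g_*(X)>0$ almost surely and minimizes $L$.*

*(ii) If $\phi$ is strictly convex, any two minimizers of $L^*$ agree almost surely.*

Part (i) is the calibration criterion of Bartlett, Jordan, and McAuliffe (2006). We include the proof because it also shows that the score is centered. From now on the conditions of part (ii) are in force and, as in LLSW, $g_*$ is assumed to exist.

## 5 Large Sample Theory for the Representative Policy Function

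Write
$$\varepsilon_n=\xi_k\sqrt{k/n},\qquad \rho_n=\sqrt k\,\varepsilon_n=k\xi_k/\sqrt n .$$

**Assumption 5.1 (Sieve):**

(i) $\mathbb E[\psi^\pm(Z,\eta_0)^3\mid X]$ is bounded.

(ii) The eigenvalues of $Q$ and $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.

(iii) $\mathbb E\|p\|^2\lesssim k$.

(iv) $\sqrt nB_k\log k\to0$.

**Assumption 5.2 (Estimated Weights):** With probability tending to one, the $\hat g_\ell$ exist and lie in a convex set $\mathcal S_n$ that contains $g_k$. For every fold $\ell$ and every fixed $M>0$:

(i) $\|\mathbb E_{n,\ell}[\Psi_1(\hat\eta_\ell,g_k)p-s]\|=o_p(1/(\sqrt n\log k))$.

(ii) $\|\mathbb E_{n,\ell}[\Psi_2(\hat\eta_\ell,g)pp^\top-h]\|=O_p(\varepsilon_n)$, uniformly over $g\in\mathcal S_n$ with $\|g-g_k\|_\infty\le M\varepsilon_n$.

(iii) $\|\hat Q-\mathbb E_n[h]\|+\|\hat\Sigma-\mathbb E_n[ss^\top]\|=O_p(\varepsilon_n)$.

**Assumption 5.3 (Smoothness):** $\phi\in C^2(\mathbb R)$ and $\|g_*\|_\infty<\infty$.

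Apart from the normalization 5.1(iii), these conditions are implied by those of LLSW. Assumption 5.2(i) is [5.2] at $g_k$. Parts (ii) and (iii) are [5.4] and [5.8]–[5.9], with their $o_p(\xi_k\sqrt{\log k/n})$ relaxed to $O_p(\varepsilon_n)$. We do not need $g_*$ to be Hölder continuous or $\mathcal X$ to be compact. Nor do we assume consistency, since $\mathcal S_n$ need not shrink.

The next result shows that the assumptions can be met. It covers the logistic, exponential, and squared losses.

**Proposition 2:** *Suppose there is no nuisance parameter, $\phi''$ is locally Lipschitz, $\|\mathbb E[pp^\top]\|\lesssim1$, and $\rho_n\to0$. Then Assumptions 5.1 and 5.3 imply Assumption 5.2, with $\mathcal S_n=\mathcal G_k$.*

The geometry of the basis enters through the Gaussian width
$$w_k=\mathbb E\sup_x\frac{|\sigma(x)^\top N|}{\|\sigma(x)\|},\qquad N\sim\mathcal N(0,I_k).$$
It always satisfies $\sqrt{2/\pi}\le w_k\le\mathbb E\|N\|\le\sqrt k$.

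**Theorem 5.1:** *Let Assumptions 5.1, 5.2(i)–(ii), and 5.3 hold, and let $\rho_n\log n\lesssim1$.*

*(i) We have $\|\hat g-g_*\|_\infty=O_p(\xi_kw_k/\sqrt n+B_k)$. For a regular basis $w_k\lesssim\sqrt{\log k}$, so (3.1) holds.*

*(ii) Suppose also that Assumption 5.2(iii) and (3.3) hold, and that*
$$\rho_n\,(w_k\log k)^{3/2}\log n\to0.\tag{G}$$
*Then, on an enlarged probability space, there is $N\sim\mathcal N(0,I_k)$ with*
$$\sup_{x\in\mathcal X}\left|\frac{\sqrt{\bar n}\,(\hat g(x)-g_*(x))}{\|\hat\sigma(x)\|}-\frac{\sigma(x)^\top N}{\|\sigma(x)\|}\right|=o_p(1/\log k).$$

Since $w_k\le\sqrt k$, condition (3.4) implies (G) for every basis, and (G) implies $\rho_n\log n\to0$. Part (ii) therefore gives (3.2) throughout the range claimed by LLSW. For a regular basis with $\xi_k^2\asymp k$, condition (G) holds once $k^3(\log k)^{9/2}(\log n)^2/n\to0$, whereas (3.4) requires $k^5(\log k)^6(\log n)^2/n\to0$.

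## 6 Large Sample Theory for the Optimal Policy Value

For a given function $\bar\psi$, let $\psi_1=\bar\psi-\psi^+$ and $\psi_0=\bar\psi-\psi^-$. Define
$$f_{\eta,g}=\psi_1(Z,\eta)\mathbf 1\{g(X)\ge0\}+\psi_0(Z,\eta)\mathbf 1\{g(X)<0\},\qquad f_*=f_{\eta_0,g_*}.$$
The value $V(g)=\mathbb E[f_{\eta_0,g}]$ is a constant minus $L(g)$, so its maximum is $V_0=V(g_*)$. The estimator of $V_0$ is $\hat V=\sum_\ell(n_\ell/n)\,\mathbb E_{n,\ell}[f_{\hat\eta_\ell,\hat g}]$.

**Assumption 6.1 (Margin):** $\mathbb P(|U(X)|\le t)\lesssim t$ for $t>0$.

**Assumption 6.2 (Estimated Weights):** There are nonrandom sets $\mathcal T_n\ni\eta_0$ that contain every $\hat\eta_\ell$ with probability tending to one. Uniformly over $\eta\in\mathcal T_n$:

(i) $\mathbb E[\psi^\pm(Z,\eta)^2\mid X]$, $\mathbb E[\psi_0(Z,\eta)^2]$, and $\mathbb E[\psi_1(Z,\eta)^2]$ are bounded.

(ii) $\mathbb E[(f_{\eta,g_k}-f_{\eta_0,g_k})^2]\to0$.

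(iii) $\sqrt n\sup_{g\in\mathcal G_k}|\mathbb E[f_{\eta,g}-f_{\eta_0,g}]|\to0$.

**Theorem 6.1:** *Let Assumptions 5.1, 5.2(i)–(ii), 5.3, 6.1, and 6.2 hold. If $\|\mathbb E[pp^\top]\|\lesssim1$ and $\rho_nw_k\log n\to0$, then*
$$\hat V=\mathbb E_n[f_*]+o_p(n^{-1/2}),\qquad\text{and hence}\qquad\sqrt n(\hat V-V_0)\to_d\mathcal N(0,\operatorname{Var}f_*).$$

The growth condition follows from (G), hence from (3.4). Assumption 6.2(ii) is weaker than its counterpart in LLSW, while two conditions go beyond their list. The first is the bound on $\mathbb E[pp^\top]$. The second is the uniformity in Assumption 6.2(iii): LLSW state this condition at $g_k$ only, although their proof applies it at $\hat g$.

The margin argument follows Audibert and Tsybakov (2007) and Luedtke and van der Laan (2016). The conditioning on folds follows Chernozhukov et al. (2018), and the use of Sauer's lemma follows LLSW.

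## 7 Conclusion

The Gaussian approximation of LLSW follows from convexity, third moments, and a Taylor expansion, under a weaker growth condition than originally imposed. The same expansion yields the uniform rate and shows which conditions it requires. As in LLSW, the conditions on estimated nuisance parameters remain high-level. We have not revisited their bootstrap results.

# Appendix

## A Proofs

### A.1 Proof for Section 4: Identification

**Proof of Theorem 4.1:** Let $R_x(t)=C_+(x)\phi(-t)+C_-(x)\phi(t)$, so that $L^*(g)=\mathbb E[R_X(g(X))]$. For each rational $t$, the set $\{x:R_x(t)<R_x(g_*(x))\}$ is null, since otherwise replacing $g_*$ by $t$ on it would lower $L^*$. By continuity of $R_x$, the point $g_*(x)$ minimizes $R_x$ for almost every $x$.

For almost every $x$ we have $R_x'(0)=\phi'(0)U(x)\ne0$, so $g_*(x)\neq0$. Convexity gives
$$0\ge R_x(g_*(x))-R_x(0)\ge\phi'(0)U(x)g_*(x),$$
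and hence $U(x)g_*(x)>0$. Part (i) follows because $L(g)=\mathbb E[C_-(X)]-\mathbb E[U(X)\mathbf 1\{g(X)\ge0\}]$.

For (ii), $U(x)\ne0$ forces one of $C_\pm(x)$ to be positive. Then $R_x$ is strictly convex and has at most one minimizer. ∎

For differentiable $\phi$, pointwise minimality also gives
$$\mathbb E[\Psi_1(\eta_0,g_*)\mid X]=R_X'(g_*(X))=0,\qquad\text{so that}\qquad\mathbb E[s]=0.\tag{A.1}$$

### A.2 Proofs for Section 5: Rate and Coupling

**Lemma A.1:** *For i.i.d. vectors $A_i$ in a Euclidean space and $1\le r\le2$,*
$$\mathbb E\big\|\mathbb E_n[A]-\mathbb E[A]\big\|\le2n^{1/r-1}(\mathbb E\|A\|^r)^{1/r}.$$

**Proof:** Let $\tau_i$ be independent random signs. Symmetrization, Jensen's inequality, and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_r}$ give
$$\mathbb E\Big\|\sum_i(A_i-\mathbb E[A])\Big\|\le2\,\mathbb E\Big\|\sum_i\tau_iA_i\Big\|\le2\,\mathbb E\Big(\sum_i\|A_i\|^2\Big)^{1/2}\le2\,(n\,\mathbb E\|A\|^r)^{1/r}.\qquad∎$$

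**Lemma A.2:** *Let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d. in $\mathbb R^k$, with mean zero, identity covariance, and $\mu=\mathbb E\|\zeta\|^3<\infty$. On an enlarged probability space there is $N\sim\mathcal N(0,I_k)$ with*
$$\mathbb E\Big\|n^{-1/2}\sum_i\zeta_i-N\Big\|\le3\mu(1+\log n)/\sqrt n .$$

**Proof:** Let $S_i=\zeta_1+\dots+\zeta_i$, and let $\gamma\sim\mathcal N(0,I_k)$ be independent of everything else. For a 1-Lipschitz function $f$, put $f_j(y)=\mathbb Ef(y+\sqrt j\gamma)$. Since $f_{j+1}(y)=\mathbb Ef_j(y+\gamma)$, telescoping gives
$$\mathbb Ef(S_n)-\mathbb Ef(\sqrt n\gamma)=\sum_{j=0}^{n-1}\mathbb E\big[f_j(S_{n-j-1}+\zeta)-f_j(S_{n-j-1}+\gamma)\big].$$
The term $j=0$ is at most $\mathbb E\|\zeta-\gamma\|\le\sqrt{2k}$.

For $j\ge1$ and a unit vector $v$, place one (weak) derivative on $f$ and two on the Gaussian density:
$$|\partial_v^3f_j(y)|=j^{-1}\Big|\mathbb E\big[\partial_vf(y+\sqrt j\gamma)\,\big((v^\top\gamma)^2-1\big)\big]\Big|\le2/j .$$
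Expand $f_j$ to second order around $S_{n-j-1}$. The Taylor polynomials cancel in expectation, because $\zeta$ and $\gamma$ have the same mean and covariance. So the $j$th term is at most $(\mu+\mathbb E\|\gamma\|^3)/(3j)$.

Now $\mu\ge k^{3/2}$ and $\mathbb E\|\gamma\|^3\le(k^2+2k)^{3/4}\le3\mu$. The whole sum is therefore at most $3\mu(1+\log n)$. Kantorovich–Rubinstein duality (Lemma B.1) turns this bound into the coupling. ∎

**Proof of Theorem 5.1:** Note that $\varepsilon_n\le\rho_n\to0$. By Assumptions 5.1(i) and 5.3, $\Psi_1(\eta_0,g_*)$ and $\Psi_2(\eta_0,g_*)$ have bounded conditional third absolute moments. With $\|\cdot\|_F$ the Frobenius norm, Assumption 5.1(iii) then gives
$$\mathbb E\|s\|^2\lesssim k,\qquad\mathbb E\|h\|_F^2\lesssim k\xi_k^2,\qquad\mathbb E\|ss^\top\|_F^{3/2}=\mathbb E\|s\|^3\lesssim k\xi_k .$$
Apply Lemma A.1 with $r=2$, $2$, and $3/2$, and use (A.1). On the full sample, and likewise on each fold,
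$$\|\mathbb E_n[s]\|=O_p(\sqrt{k/n}),\qquad\|\mathbb E_n[h]-Q\|=O_p(\varepsilon_n),\qquad\|\mathbb E_n[ss^\top]-\Sigma\|=O_p(\rho_n^{2/3}).\tag{A.2}$$

**Linearization.** Fix a fold, let $F$ be its convex objective function, and put $G=\nabla F(\beta)$. Assumption 5.2(i) and (A.2) give $\|G\|=O_p(\sqrt{k/n})$. Write $\hat\beta_\ell=\beta+tu$ with $\|u\|=1$ and $t\ge0$, and set $\bar t=\min\{t,M\sqrt{k/n}\}$.

With probability tending to one, the segment from $\beta$ to $\beta+\bar tu$ corresponds to functions in $\mathcal S_n$ within $M\varepsilon_n$ of $g_k$. By Assumption 5.2(ii) and (A.2), $\|\nabla^2F-Q\|=O_p(\varepsilon_n)$ uniformly on this segment. The derivative of $F$ along the ray is nondecreasing, so with probability tending to one,
$$0=u^\top\nabla F(\hat\beta_\ell)\ \ge\ u^\top\nabla F(\beta+\bar tu)\ \ge\ -\|G\|+\tfrac12C_{\min}\bar t .\tag{A.3}$$
For large $M$, this forces $\bar t<M\sqrt{k/n}$, and hence $\bar t=t$, with probability as close to one as desired.

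Thus $t=O_p(\sqrt{k/n})$, and the Hessian bound holds all the way to $\hat\beta_\ell$. Integrating it along the segment gives $\|G+Q(\hat\beta_\ell-\beta)\|=O_p(\varepsilon_n\sqrt{k/n})$. By Assumption 5.2(i), in Euclidean norm,
$$\sqrt{n_\ell}\,(\hat\beta_\ell-\beta)=-Q^{-1}\sqrt{n_\ell}\,\mathbb E_{n,\ell}[s]+O_p(\rho_n)+o_p(1/\log k).\tag{A.4}$$

**Coupling.** Apply Lemma A.2 on each fold to $\zeta=-\Sigma^{-1/2}s$, for which $\mu\lesssim k\xi_k$. The folds are independent, so the resulting Gaussian vectors $N_\ell$ can be taken independent. Then $N=(\sqrt{\bar n}/m)\sum_\ell N_\ell/\sqrt{n_\ell}$ is standard Gaussian. Averaging the expansions of $\hat\beta_\ell-\beta$ in (A.4) yields, for all $x$,
$$\sqrt{\bar n}\,(\hat g(x)-g_*(x))=\sigma(x)^\top N+p(x)^\top e_n-\sqrt{\bar n}\,r_g(x),\tag{A.5}$$
where $\|e_n\|=O_p(\rho_n\log n)+o_p(1/\log k)$.

**Convergence rate.** By Assumption 5.1(ii), $\|\sigma(x)\|\asymp\|p(x)\|\le\xi_k$ uniformly in $x$. The three terms in (A.5) are therefore uniformly $O_p(\xi_kw_k)$, $O_p(\xi_k)$, and $O(\sqrt nB_k)$. This proves the rate in (i).

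Now let the basis be regular. Since $\Sigma^{1/2}Q^{-1}$ has a bounded condition number, each $\sigma(x)/\|\sigma(x)\|$ lies within $O(k^{-1/2})$ of one of $k^{O(1)}$ fixed unit vectors. Lemma B.2(ii) gives $w_k\lesssim\sqrt{\log k}+k^{-1/2}\mathbb E\|N\|\lesssim\sqrt{\log k}$.

**Studentization.** Divide (A.5) by $\|\sigma(x)\|$. The first term is then uniformly $O_p(w_k)$, and the other two are uniformly $o_p(1/\log k)$ by (G) and (3.3).

By Assumption 5.2(iii) and (A.2), $\hat Q$ and $\hat\Sigma$ are within $O_p(\rho_n^{2/3})$ of $Q$ and $\Sigma$. Assumption 5.1(ii) then gives
$$\sup_x\left|\frac{\|\hat\sigma(x)\|^2}{\|\sigma(x)\|^2}-1\right|\lesssim\|\hat Q^{-1}\hat\Sigma\hat Q^{-1}-Q^{-1}\Sigma Q^{-1}\|=O_p(\rho_n^{2/3}).$$
Replacing $\|\sigma(x)\|$ by $\|\hat\sigma(x)\|$ thus changes the statistic by $O_p(\rho_n^{2/3}w_k)$, which is $o_p(1/\log k)$ by (G). This proves (ii). ∎

The remaining proofs use $\xi_k\gtrsim1$, which follows from $kC_{\min}\le\operatorname{tr}\Sigma\lesssim\xi_k^2$.

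**Proof of Proposition 2:** Drop $\eta$ from the notation and put $\psi=\psi^++\psi^-$. Lemma A.1, applied as in (A.2), gives $\|\mathbb E_n[\psi^jpp^\top]\|=O_p(1)$ for $j=1,2$, and likewise on each fold. For $d=\|g-g_*\|_\infty\le1$ and $j=1,2$,
$$|\Psi_j(g)-\Psi_j(g_*)|\lesssim\psi d,\qquad|\Psi_1(g)^2-\Psi_1(g_*)^2|\lesssim\psi^2d.\tag{A.6}$$
Since $B_k=o(\varepsilon_n)$, Assumption 5.2(ii) follows.

The summand in Assumption 5.2(i) has mean of norm $O(B_k)$ and second moment $O(kB_k^2)$. Its sample mean is therefore $O_p(B_k)$, which suffices by Assumption 5.1(iv).

The last inequality in (A.3) now holds with $\bar t=M\sqrt{k/n}$ for all unit vectors $u$ at once. For large $M$, with probability close to one, the radial derivative of $F$ is thus positive on the sphere of this radius about $\beta$. So $F$ has a minimizer, and all minimizers lie inside the sphere. Hence $\|\hat g-g_*\|_\infty=O_p(\varepsilon_n)$, and (A.6) gives Assumption 5.2(iii). ∎

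### A.3 Proof for Section 6: The Optimal Policy Value

**Proof of Theorem 6.1:** Put $\delta=\xi_kw_k/\sqrt n$, so that $B_k=o(\delta)$ and $k\delta\log n\to0$. Let
$$\mathcal H=\{g\in\mathcal G_k:\|g-g_*\|_\infty\le M\delta\}.$$
This set eventually contains $g_k$. By Theorem 5.1(i), for large $M$ it contains $\hat g$ with probability as close to one as desired. We argue on that event.

By (A.1), $\phi'(0)U(x)=R_x'(0)-R_x'(g_*(x))$. The mean value theorem gives $|U|\le K|g_*|$ almost surely, for a constant $K$. Wherever the decisions of $g\in\mathcal H$ and $g_*$ differ, we therefore have
$$|U|\le K|g_*|\le K|g-g_*|\le KM\delta .$$
All disagreements thus lie in the band $A=\{|U(X)|\le KM\delta\}$, which has probability $O(\delta)$.

Fix a fold and condition on $\hat\eta_\ell=\eta\in\mathcal T_n$. Let $P$ denote expectation over a new observation, with $\hat g$ held fixed. Then
$$\begin{aligned}\mathbb E_{n,\ell}[f_{\eta,\hat g}-f_*]={}&(\mathbb E_{n,\ell}-P)[f_{\eta,\hat g}-f_{\eta,g_k}]+(\mathbb E_{n,\ell}-P)[f_{\eta,g_k}-f_*]\\&+P[f_{\eta,\hat g}-f_{\eta_0,\hat g}]+\big(V(\hat g)-V_0\big).\end{aligned}$$
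Each of the four terms is $o_p(n^{-1/2})$.

1. For $g\in\mathcal H$ we have $|f_{\eta,g}-f_{\eta,g_k}|\le|\psi^-(Z,\eta)-\psi^+(Z,\eta)|\mathbf 1_A$, and this envelope has second moment $O(\delta)$. On the fold, these functions yield at most $(n+1)^k$ vectors of values, by Lemma B.3. By Lemma B.2, the expected supremum over $\mathcal H$ of the absolute value of the first term is $O(\sqrt{k\delta\log n/n})$.

2. The second moment of $f_{\eta,g_k}-f_*$ is $o(1)+O(\delta)$, by Assumption 6.2(ii) and the same envelope at $\eta_0$. Chebyshev's inequality handles the second term.

3. The third term is covered by Assumption 6.2(iii).

4. The linearization step gave $\|\hat\beta_\ell-\beta\|=O_p(\sqrt{k/n})$ on every fold, so $P[(\hat g-g_*)^2]=O_p(k/n)$. Since $V_0-V(\hat g)$ is the integral of $|U|$ over the disagreement set, the Cauchy–Schwarz inequality gives
$$0\le V_0-V(\hat g)\le K\,P\big[|\hat g-g_*|\mathbf 1_A\big]=O_p(\sqrt{k\delta/n}).$$

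Summing over the folds gives the expansion, and the central limit theorem gives the limit. ∎

### A.4 Proof for Section 3: Counterexamples

**Proof of Proposition 1:** Let $X$, $Y$, and $T$ be independent, with $X$ uniform on $[0,1]$, $Y$ Bernoulli with mean $3/4$, $T\ge1$, and $\mathbb E[T^3]<\infty$. Take $\psi^+=T(1-Y)$, $\psi^-=TY$, and $\phi(t)=(1-t)^2$. Then $\Psi=T(2Y-1-g(X))^2$ and $g_*\equiv1/2$.

For an orthonormal basis that starts with the constant function, $B_k=0$, $Q=2\mathbb E[T]I_k$, and $\Sigma=3\mathbb E[T^2]I_k$. LLSW's conditions on moments, eigenvalues, approximation error, and smoothness are therefore met. Their growth conditions, $\xi_k^2\log k/n\to0$ and $\log\xi_k\lesssim\log k$, hold in both cases below. The left sides in our Assumption 5.2(i)–(ii) are zero.

*Part (i).* Let $T=1$ and $k\asymp n^{1/6}$. Take the constant function followed by the Rademacher functions. Every sign pattern occurs, so $\sup_x|p(x)^\top N|=\sum_j|N^{(j)}|$, where the $N^{(j)}$ are the coordinates of $N$. By (A.5),
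$$\sqrt{\bar n}\,\|\hat g-g_*\|_\infty=\frac{\sqrt3}{2}\sum_{j=1}^k|N^{(j)}|+o_p(\sqrt k).$$
This has exact order $k$, whereas (3.1) would make it $O_p(\sqrt{k\log k})$.

*Part (ii).* Choose $3<q<2/(1-a)$, and let $\mathbb P(T>t)=t^{-q}$ for $t\ge1$. Take the Haar basis with $k\asymp n^a$ a power of two. On each of the $k$ dyadic cells, $\hat g_\ell$ is the $T$-weighted mean of $2Y-1$ over the observations of fold $\ell$ in that cell.

Let $i$ index the largest weight, so that $T_i\ge n^{1/q}$ with probability at least $1-e^{-1}$. Let $S$ be the total weight of the other observations in the same fold and cell. Then $\mathbb E[S]\le n\mathbb E[T]/k$.

Flipping $Y_i$ changes $\hat g$ on this cell by $2T_i/(m(T_i+S))$. Given all the other variables, each value of $Y_i$ has probability at least $1/4$. Hence, with probability bounded away from zero,
$$\|\hat g-g_*\|_\infty\ge\frac{T_i}{m(T_i+S)}\gtrsim\min\{1,\,kn^{1/q-1}\}.$$
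The ratio of the right side to $\sqrt{k\log k/n}$ diverges, because $a<1$ and $1/q>(1-a)/2$. ∎

## B Auxiliary Results from the Literature

**Lemma B.1 (Kantorovich–Rubinstein; Dudley, 2002, Theorem 11.8.2):** *Two laws $\nu$ and $\tilde\nu$ on $\mathbb R^k$ with finite first moments admit a coupling $(S,\tilde S)$ with $\mathbb E\|S-\tilde S\|=\sup_f\int f\,d(\nu-\tilde\nu)$, where $f$ ranges over the 1-Lipschitz functions.*

When $S$ is already defined, $\tilde S$ is drawn from its conditional law given $S$, using independent randomization.

**Lemma B.2 (see Boucheron, Lugosi, and Massart, 2013):** *Let $\tau_i$ be independent random signs, independent of the i.i.d. data.*

*(i) For a class $\mathcal F$ of integrable functions, $\mathbb E\sup_{f\in\mathcal F}|\mathbb E_n[f]-\mathbb E[f]|\le2\,\mathbb E\sup_{f\in\mathcal F}|\mathbb E_n[\tau f]|$.*

*(ii) If $W$ is a standard Gaussian vector or a vector of independent random signs, then $\mathbb E\max_{j\le J}|a_j^\top W|\le\sqrt{2\log(2J)}\,\max_j\|a_j\|$ for fixed vectors $a_1,\dots,a_J$.*

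**Lemma B.3 (Sauer, 1972, applied to half-spaces):** *For $v_1,\dots,v_n\in\mathbb R^k$, the vector $(\mathbf 1\{v_i^\top b\ge0\})_{i\le n}$ takes at most $(n+1)^k$ values as $b$ ranges over $\mathbb R^k$.*
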